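# Low-Rank Contextual Bandits under Adversarial Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual bandits with $M$ users, $N$ items and an unknown mean-reward matrix of rank $r$, when an adversary decides which user arrives in each round. If the arrival sequence is fixed in advance, the minimax regret over $T$ rounds is $\sqrt{(M+N)T}$ up to logarithmic factors for every fixed rank $r\ge2$. No incoherence, conditioning or gap assumption is needed. If arrivals may respond to past recommendations, this rate is unattainable: for $M=N$ and any $\eta>0$, there is a constant rank at which every algorithm can be made to suffer regret $\Omega(N^{5/8-\eta}\sqrt T)$.

## 1. Introduction

A recommendation system repeatedly meets a user, shows her an item, and observes a noisy reward. It has no features describing users or items, but it knows that the matrix of mean rewards has low rank. Such a matrix has about $r(M+N)$ parameters instead of $MN$, so what is learned from one user ought to reduce the exploration required of the others.

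Existing guarantees obtain this benefit from a stable population. Either users are drawn independently from a fixed distribution, or all of them are served in every round. An algorithm can then explore with everyone, estimate the matrix, and return to the same people with better questions. Real populations are less cooperative. Users join in cohorts, stay for different lengths of time, and may be gone before the system knows what it should have asked them.

We ask whether low rank still helps when nothing is assumed about arrivals. To our knowledge, the best available bound in this generality is of order $\sqrt{MNT}$, obtained by treating each user separately. We show that the answer depends on whether the adversary can react to the algorithm.

### 1.1 Preview of Results

Our first result covers any arrival sequence fixed in advance, even one chosen with knowledge of the matrix. With $L$ of order $\log(MNT)$, we give an algorithm whose expected regret is at most

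$$
\min\left\{L^{O(r)},\ e^{O(\sqrt{L\log 2r})}\right\}\sqrt{(M+N)T}. \tag{1}
$$

For fixed $r\ge 2$ this is optimal up to logarithmic factors. The leading factor remains $(MNT)^{o(1)}$ whenever $r=(MNT)^{o(1)}$. The bound covers independent and round-robin arrivals, and also users who come one after another and never return.

To keep regret low, a user may experiment only within her own set of nearly optimal items. Suppose this set has size $K$ and contains one mispredicted item. A random experiment finds that item with probability $1/K$, and paying $K$ experiments for each parameter of the matrix is too expensive. We show that most mispredictions can be confined to a small set of entries by a hypothesis that names only about $N/K$ columns. This hypothesis can be learned from the rare errors that are observed. The columns it names need not be measured, which matters because the users who could measure them may have left.

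Our second result shows that (1) fails when arrivals depend on earlier recommendations. For every integer $d\ge7$, with rank at most $(d+2)^2+3$, $M=N$ and $T\ge N^7$, such an adversary can force regret of order

$$
N^{\frac58\cdot\frac{d-2}{d-1}}\sqrt T. \tag{2}
$$

The exponent exceeds $1/2$ and tends to $5/8$. The adversary is simple: a user leaves when she has been shown a particular item too often.

Our results are statistical. The algorithm enumerates exponentially many hypotheses, and we have not optimized the logarithmic factors.

### 1.2 Related Work

Jain and Pal (2023) studied the model in which every user is served in every round. They obtained a $T^{2/3}$ dependence on the horizon for incoherent, well-conditioned matrices, and a $\sqrt T$ dependence at rank one. Under independent arrivals, Lee et al. (2023) proved regret $\tilde O(\sqrt{r^3(M+N)T})$ for matrices with only $r$ distinct rows, a model revisited by Lu and Zhang (2026). For general rank $r$, the bound of Lee et al. is $\tilde O((M+N)^{1/(3r+2)}T^{(3r+1)/(3r+2)})$.

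The closest work is that of Jedra et al. (2024). They proved regret $\tilde O(r^{5/4}(M+N)^{3/4}\sqrt T)$ for incoherent, well-conditioned matrices and nearly uniform independent arrivals. They recorded as open whether $\tilde O(\sqrt{\mathrm{poly}(r)(M+N)T})$ is attainable. For each fixed rank, (1) attains this rate with no distributional assumption on arrivals, although its dependence on $r$ is not polynomial.

The general reduction from adversarial contexts to regression (Foster and Rakhlin, 2020) multiplies the number of parameters by the number of items, so it does not improve on $\sqrt{MNT}$. Pasteris et al. (2023) allow arbitrary arrivals in a different model, with binary biclustered preferences and no repeated recommendations. Adaptive matrix completion (Krishnamurthy and Singh, 2014) also relies on a few informative columns, but is free to measure them in full. Jin (2026) shows that adaptively chosen menus increase the regret of linear contextual bandits. In our lower bound the menu never changes.

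Several tools come from elsewhere. Fact 2 and the bucketing argument in Lemma 1 are variants of eluder dimension arguments (Russo and Van Roy, 2013). Fact 3 is a form of the standard inequality for Gibbs posteriors (Zhang, 2006). We use it to charge posterior sampling to the entropy of a target much simpler than the model, as Russo and Van Roy (2016) do with the optimal action. Lemma 2 uses the leave-one-out argument of Clarkson (1995), and its conclusion resembles the container method of Kleitman and Winston (1982). The lower bound uses induced matchings built from points on a sphere (Behrend, 1946; Ruzsa and Szemerédi, 1978; Alon et al., 2012).

## 2. Problem Formulation

The unknown matrix $P\in[0,1]^{M\times N}$ has rank at most $r\le\min\{M,N\}$. In round $t$ the algorithm observes a user $i_t$, selects an item $j_t$, and receives a reward. Rewards for the pair $(i,j)$ are independent draws from a fixed $1$-sub-Gaussian distribution with mean $P_{ij}$. The algorithm knows $M,N,T$ and $r$, and

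$$
\mathrm{Regret}(T)=\sum_{t=1}^T\Big(\max_jP_{i_tj}-P_{i_tj_t}\Big).
$$

**Arrivals.** Arrivals are *oblivious* if $i_1,\dots,i_T$ is a fixed sequence, unknown to the algorithm. By conditioning, this includes random sequences independent of the reward noise and of the algorithm's randomness. Arrivals are *adaptive* if $i_t$ may depend on $j_1,\dots,j_{t-1}$.

**Notation.** Let $L=\lceil10\log_2(2MNT)\rceil$. Let $\mathcal G$ be the set of vectors in $[-1,1]^r$ whose coordinates are multiples of $1/(2rT)$, so that $\log|\mathcal G|\le rL$.

## 3. Basic Facts about Low Rank and Posterior Sampling

We use three facts, proved in the appendix. The first lets us work with finitely many vectors.

**Fact 1.** *There are $u_i,v_j\in\mathcal G$ with $|P_{ij}-\langle u_i,v_j\rangle|\le1/(2T)$ for all $i,j$.*

The second limits how often a linear constraint can fail to be approximately implied by its predecessors.

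**Fact 2.** *Let $\rho>1$, $\lambda=\rho^2$, $\theta=(\rho-1)/(\rho+1)$ and $\tau\ge1/T$. Suppose $x_a,y_a\in[-1,1]^r$ and $c_a\in\mathbb R$, for $a=1,\dots,k$, satisfy*

$$
|\langle x_a,y_{a'}\rangle-c_a|\le\tau\ \text{ for } a<a',\qquad |\langle x_a,y_a\rangle-c_a|>\lambda\tau\ \text{ for all } a.
$$

*Then $k\le s:=1+2r\theta^{-r}\log(2rT/\theta)$.*

The third concerns learning from a random sample of one's mistakes. Let $\pi_0$ be a prior on a finite set of hypotheses. For $i=1,\dots,n$, each hypothesis $F$ has a fixed set of *mistakes* $B_i(F)$ within a finite set $C_i$, and a fixed cost $c_i(F)\ge0$. Let $O_i$ contain each element of $C_i$ independently with probability $p$. After observing $O_i$, draw $F_i$ from

$$
\pi_i(F)\propto\pi_0(F)\exp\Big(-\sum_{i'\le i}\big[\,|B_{i'}(F)\cap O_{i'}|+c_{i'}(F)\big]\Big).
$$

We call this *posterior sampling at rate $p$*.

**Fact 3.** *For every hypothesis $F$,*

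$$
\mathbb E\sum_i\Big[\frac p2|B_i(F_i)|+c_i(F_i)\Big]\le\log\frac1{\pi_0(F)}+\sum_i\big[p|B_i(F)|+c_i(F)\big].
$$

Throughout Sections 4 and 5 we fix $\rho>1$, take $\lambda$ and $s$ from Fact 2, and fix

$$
A\ge100\,rsL,\qquad D=\lceil L/\log_2A\rceil,\qquad R=A\rho^{4D}.
$$

Note that $D\le L$ and $A^D\ge MN$. We choose $\rho$ and $A$ at the end.

## 4. Staged Completion and a General Regret Bound

We reduce regret minimization to the following *staged completion* problem. There are at most $M$ users. User $i$ has a set of items $C_i$, revealed when she begins. For a known $\varepsilon\ge1/T$, a fixed hidden table $Y$ satisfies

$$
|Y_{ij}-\langle u_i,v_j\rangle|\le\varepsilon\quad\text{for all } i,j,\text{ for some } u_i,v_j\in\mathcal G. \tag{3}
$$

Every user passes through the same predetermined number of *steps*. At the start of a step, the procedure names entries $(i,j)$ with $j\in C_i$ to *probe*. It learns their values at the end of the step, when that user's next step begins. The steps of different users are interleaved in an arbitrary order, which is fixed but unknown.

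After a user's last step, the procedure must output predictions $Q_{ij}$ for all $j\in C_i$. The user *fails* if $|Q_{ij}-Y_{ij}|>R\varepsilon/2$ for some $j\in C_i$.

Call a procedure *$b$-admissible* if it has at most $A^4/2$ steps, makes at most $2b$ probes per user in each step, and has at most $A^{16}N/b$ failures in expectation on every instance.

**Proposition 1.** *If a $b$-admissible procedure exists for every integer $b\ge2A^{15}$, then there is an algorithm that, under oblivious arrivals, satisfies*

$$
\mathbb E[\mathrm{Regret}(T)]\le A^{18}R^2\sqrt{(M+N)T}.
$$

**Proof.** For each $H=1,2,4,\dots\le T$, a separate copy of the algorithm handles visits number $H,\dots,2H-1$ of every user. At most $n=\min\{M,\lfloor T/H\rfloor\}$ users reach this copy. We may assume each of them makes all $H$ visits, since appending the missing visits after round $T$ can only increase regret.

Within a copy, each user starts with $C_i=\{1,\dots,N\}$ and passes through levels $\ell=0,1,\dots$, with

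$$
\delta_\ell=2^{-\ell},\qquad\varepsilon_\ell=\frac{\delta_\ell}{8R},\qquad h_\ell=\Big\lceil\frac{8L}{\varepsilon_\ell^2}\Big\rceil,\qquad b_\ell=\Big\lceil2A^{15}+\delta_\ell\sqrt{NH/n}\Big\rceil.
$$

Level $\ell$ runs a $b_\ell$-admissible procedure with accuracy $\varepsilon_\ell$. Each step occupies exactly $2b_\ell h_\ell$ visits of the user, so the arrival sequence determines the interleaving. The first probe of $(i,j)$ in the level shows item $j$ to user $i$ for $h_\ell$ visits and records the average reward as $Y_{ij}$. Later probes reuse this value, and spare visits are spent on any item in $C_i$. At the end of the level, $C_i$ is replaced by

$$
\{j\in C_i:\ Q_{ij}\ge\textstyle\max_{j'\in C_i}Q_{ij'}-\delta_\ell/4\}.
$$

If a level does not fit into the remaining visits, they are spent on any item in $C_i$.

Every completed level has $h_\ell\le T$. Hence $\varepsilon_\ell\ge1/T$ in such a level, and there are at most $L$ levels. Draw the tables $Y$ of all completed levels in advance. Except with probability $2LMNe^{-L}$, all their entries are within $\varepsilon_\ell/2$ of $P$. The exceptional event contributes at most $1$ to the expected regret. Otherwise (3) holds by Fact 1, and admissibility applies conditionally on the tables and the earlier levels.

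A user who does not fail at level $\ell$ has $|Q_{ij}-P_{ij}|\le\delta_\ell/8$ on $C_i$. By induction, if she has not failed before level $\ell$, then $C_i$ contains her best item and only items within $\delta_\ell$ of it. If she first fails at level $\ell$, her later sets are subsets of this one, so she loses at most $\delta_\ell H$ afterwards. The expected regret charged to level $\ell$ is therefore at most

$$
\begin{aligned}
&n\delta_\ell\min\{H,A^4b_\ell h_\ell\}+\delta_\ell H\,\frac{A^{16}N}{b_\ell}\\
&\quad\overset{(a)}\le n\min\{\delta_\ell H,\,18A^{20}R^2/\delta_\ell\}+(6A^5R^2+A^{16})\sqrt{nNH}\\
&\quad\overset{(b)}\le2A^{16}R^2\sqrt{(M+N)T}.
\end{aligned}
$$

Here (a) uses $h_\ell\le6AR^2/\delta_\ell^2$ and the definition of $b_\ell$. Step (b) bounds the minimum by a geometric mean and uses $n\le M$ and $nH\le T$. Summing over at most $L$ levels in each of at most $L$ copies proves the claim. ∎

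## 5. Bounding the Number of Failures

We build an admissible procedure from *passes*. A pass predicts most of the entries it receives and defers the rest to later passes.

### 5.1 The Structure of a Pass

A pass receives at most $n\le M$ users, each with at most $K$ unresolved entries, where

$$
b<K\le N,\qquad b\ge A^{15}(1+N/n). \tag{4}
$$

We call these entries *edges*. Put $p=b/K$ and $\Delta=\lceil nK/N\rceil$.

As users enter, split the edges of each item into consecutive groups of $\Delta$, the last possibly smaller. We call the groups *columns* and number them in order of creation. There are at most $2N$ columns, and (4) gives $\Delta\ge A^{15}$ and $N\Delta\le2nK$. Within a pass, $j$ denotes a column and $v_j$ is the vector of its item. A user has at most one edge in each column.

The first step assigns a prediction $Q_{ij}$ to every edge. Later steps only defer edges. An edge is *live* until it is deferred, and a *$\tau$-error* is a live edge with $|Y_{ij}-Q_{ij}|>\tau$.

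Each step uses only the results of earlier steps and the data of users who have completed that same step. Since the interleaving is fixed, the input to a step is independent of that step's randomness. This holds for all users, including those who arrive later. We can therefore condition on the entire input when analyzing a step.

Random probes will always be made at a rate of at most $p$. We ignore the limit of $2b$ probes until Section 5.5.

### 5.2 Fitting and Retiring

A pass begins with two steps.

**Fit.** A hypothesis assigns vectors $u'_i,v'_j\in\mathcal G$ to the users, indexed by order of entry, and to the items. Its mistakes are the edges with $|Y_{ij}-\langle u'_i,v'_j\rangle|>\varepsilon$. Run posterior sampling at rate $p$ with a uniform prior and zero costs. The hypothesis drawn for user $i$ supplies her predictions $Q_{ij}$.

By (3), some hypothesis makes no mistakes. Fact 3 and (4) bound the expected number of $\varepsilon$-errors by $2(n+N)rL/p\le nK/A^{14}$.

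**Retire.** Probe each edge with probability $p_1=A^{13}/\Delta\le p$. Defer an edge if this step has revealed an $\varepsilon$-error in its column, either at this user or at one who completed the step earlier.

The expected number of edges deferred is at most $\Delta p_1nK/A^{14}=nK/A$. Let $\mathcal K$ be the event that afterwards every column has at most $\Delta/A^{12}$ $\varepsilon$-errors. A column keeps only the errors that precede its first probed error, so

$$
\mathbb P(\mathcal K^c)\le2N(1-p_1)^{\Delta/A^{12}}\le2Ne^{-A}.
$$

### 5.3 Reducing the Number of Errors

The rest of the pass consists of $D$ *layers*. A layer is given a threshold $\tau\ge\varepsilon$ and a number $m\ge A^{10}N/b$ that bounds the expected number of $\tau$-errors. Define

$$
\bar\tau=\tau+\varepsilon,\qquad\tau'=\lambda^2\bar\tau+\varepsilon,\qquad\omega=\frac\Delta{A^3},\qquad p_2=\frac{A^{10}n}{\Delta m}\le p.
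$$

The layer has three steps.

**Detect.** Probe each live edge with probability $p_2$. Mark a column when a $\tau$-error is found in it.

**Screen.** Consider the user's live edges in columns marked by the time she finished Detect, including those she marked herself. If there are more than $b$ of them, defer all her edges. Otherwise probe them, and defer all her edges if any is a $\tau$-error.

**Certify.** A hypothesis $F$ is a set of triples $(c,j,v)$, with $c\in\{0,\dots,L-1\}$, $j\in\{1,\dots,2N\}$ and $v\in\mathcal G$. Let $W$ be the number of possible triples, and take $\pi_0(F)\propto W^{-|F|}$. Since $(1+1/W)^W\le e$ and $\log W\le A$,

$$
\log(1/\pi_0(F))\le1+A|F|. \tag{5}
$$

The next definitions refer to the edges that are live on entering Certify, ordered by the time their users complete it. Let

$$
U_i^c=\{u\in\mathcal G:\ |\langle u,v\rangle-Q_{ij}|\le\bar\tau\text{ for all }(c,j,v)\in F\text{ with }(i,j)\text{ live}\}.
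$$

A vector $v$ is *$c$-loose* at $(i,j)$ if $|\langle u,v\rangle-Q_{ij}|>\lambda\bar\tau$ for some $u\in U_i^c$. The edge $(i,j)$ is *doubtful* under $F$ if there are $c$, $u\in U_i^c$ and $v\in\mathcal G$ such that

- $|\langle u,v\rangle-Q_{ij}|>\lambda^2\bar\tau$, and
- $v$ is $c$-loose at no more than $\omega$ earlier edges of column $j$.

Deciding whether an edge is doubtful requires no probes. The mistakes of $F$ are the $\tau'$-errors that are not doubtful. Its cost is $\eta=pm/(N\Delta)$ per doubtful edge. Run posterior sampling at rate $p$, and defer the edges of user $i$ that are doubtful under $F_i$.

### 5.4 Analysis of a Layer

We first show that no hypothesis defers much.

**Lemma 1.** *Under any hypothesis, at most $N\Delta/A^2$ edges are doubtful.*

**Proof.** Fix $c$ and a column $j$, and create $\lfloor\omega\rfloor+1$ buckets. Process in order the edges of the column that are doubtful by way of $c$. Place an edge with witness $(u,v)$ in a bucket containing no edge at which $v$ is $c$-loose. Such a bucket exists because there are at most $\omega$ such earlier edges.

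List the edges in one bucket in order, with witnesses $(x_a,y_a)$ and predictions $c_a$. For $a<a'$ we have $|\langle x_a,y_{a'}\rangle-c_a|\le\lambda\bar\tau$, while $|\langle x_a,y_a\rangle-c_a|>\lambda^2\bar\tau$. By Fact 2, the bucket holds at most $s$ edges. Since $\omega\ge1$, the total over all $c$ and $j$ is at most $L\cdot2N\cdot2\omega s\le N\Delta/A^2$. ∎

The next lemma is the main step. It produces a short hypothesis that makes few mistakes. Put $p_3=p_2/A^4$.

**Lemma 2.** *Condition on the input to the layer, and let $E$ be its set of $\tau$-errors. There is a random hypothesis $F$, independent of the layer's probes, with $\mathbb E|F|\le p_3|E|$ and with at most $(6|E|+m)/A^2$ mistakes in expectation.*

**Proof.** Let $k_j$ be the number of edges of $E$ in column $j$. A column with $2^c\le k_j<2^{c+1}$ has *class* $c$. Select each column independently with probability $\alpha_j=\min\{1,p_3k_j\}$. Let $F$ contain $(c,j,v_j)$ for each selected column $j$, where $c$ is its class. Then $\mathbb E|F|\le p_3|E|$.

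Let $(i,j)$ be a mistake. It belongs to $E$, so column $j$ has a class $c$. By (3), $|\langle u_i,v_j\rangle-Q_{ij}|>\lambda^2\bar\tau$. Since $(u_i,v_j)$ does not witness that the edge is doubtful, one of the following holds:

- (I) $v_j$ is $c$-loose at more than $\omega$ edges of column $j$.
- (II) $u_i\notin U_i^c$.

*Mistakes of type (I).* Condition on the outcome of Screen. Fix a surviving user $i$ and a class $c$, and consider the columns of class $c$ in which she has a live edge. Call such a column $j$ *essential* if $v_j$ is $c$-loose at $(i,j)$ when any triple for $j$ is deleted from $F$.

Each selected essential column has a witness $u$ that violates its constraint at threshold $\lambda\bar\tau$ and satisfies those of the other selected columns at threshold $\bar\tau$. By Fact 2, at most $s$ columns are both selected and essential. Whether $j$ is essential is independent of whether it is selected, so

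$$
\sum_j\alpha_j\,\mathbb P(j\text{ is essential})\le s.
$$

If $v_j$ is $c$-loose at $(i,j)$ under $F$, then $j$ is essential and unselected. This has positive probability only when $\alpha_j=p_3k_j$. Hence

$$
\sum_jk_j\,\mathbb P\big(v_j\text{ is $c$-loose at }(i,j)\big)\le s/p_3.
$$

Sum over users and classes, and apply Markov's inequality to each column. The expected number of mistakes of type (I) is at most $nLs/(p_3\omega)=Lsm/A^3\le m/A^2$.

*Mistakes of type (II).* By (3), $u_i\notin U_i^c$ implies that user $i$ has an edge of $E$ in a selected column of class $c$. We show that users for whom this is likely rarely survive Screen.

Give the edges of $E$ in column $j$ the ranks $1,\dots,k_j$, in the order in which their users finish Detect. An edge of class $c$ is *early* if its rank is less than $2^c/A^2$. At most $|E|/A^2$ edges are early. Let $E_{i,c}$ be the set of user $i$'s edges in $E$ of class $c$. The sets $E_{i,c}$ in which more than half the edges are early contain at most $2|E|/A^2$ edges in total.

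Take any other set $E_{i,c}$, and put $x=2^c|E_{i,c}|\,p_3$. The probability that one of its columns is selected is at most $2x$. Its ranks sum to at least $2^c|E_{i,c}|/(2A^2)$. User $i$ survives Screen only if Detect missed every edge of $E$ in these columns up to and including her own. This has probability at most

$$
\exp\big(-p_2\,2^c|E_{i,c}|/(2A^2)\big)=e^{-A^2x/2}.
$$

Selection is independent of Detect, so both events occur with probability at most $2xe^{-A^2x/2}\le4/A^2$. The expected number of mistakes of type (II) is thus at most $6|E|/A^2$. ∎

**Lemma 3.** *Suppose $\mathbb E|E|\le m$. In expectation, the layer leaves at most $m/A$ $\tau'$-errors, and Certify defers at most $20nK/A^2$ edges. If $X$ is the number of edges deferred by Screen, then $\mathbb E[X\mathbf 1_{\mathcal K}]\le2nK/A^2$.*

**Proof.** Apply Fact 3 with the hypothesis of Lemma 2 and take expectations. By (5) and Lemmas 1 and 2,

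$$
\frac p2\,\mathbb E[\text{errors left}]+\eta\,\mathbb E[\text{edges deferred by Certify}]
\le1+Ap_3m+\frac{7pm}{A^2}+\frac{\eta N\Delta}{A^2}\le\frac{10pm}{A^2}.
$$

The last inequality uses $pm\ge A^{10}$ and $p_3\le p/A^4$. The first two claims follow because $A\ge20$ and $N\Delta\le2nK$.

Given the input, column $j$ is marked with probability at most $p_2k_j$. The expected number of users with an error in a marked column is therefore at most $p_2\sum_jk_j^2$. On $\mathcal K$ this is at most $p_2|E|\Delta/A^{12}$. The expected number of users with more than $b$ edges in marked columns is at most $p_2|E|\Delta/b$. Each user has at most $K$ edges, so

$$
\mathbb E[X\mathbf 1_{\mathcal K}]\le Kp_2m\Delta\,(A^{-12}+b^{-1})\le2nK/A^2. \qquad ∎
$$

For $d=0,\dots,D-1$, run layer $d$ with $m_d=\max\{nK/A^d,\ A^{10}N/b\}$ and threshold $\tau_d$, where $\tau_0=\varepsilon$ and $\tau_{d+1}=\lambda^2(\tau_d+\varepsilon)+\varepsilon$. The edges still live at the end are resolved, with their predictions $Q_{ij}$.

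**Proposition 2.** *In expectation, a pass defers at most $nK/8$ edges and resolves at most $A^{10}N/b$ edges with $|Q_{ij}-Y_{ij}|>R\varepsilon/2$.*

**Proof.** By Lemma 3 and induction, the expected number of $\tau_d$-errors after $d$ layers is at most $m_d$. We have $m_D=A^{10}N/b$, and another induction gives $\tau_D\le(2D+1)\lambda^{2D}\varepsilon\le R\varepsilon/2$. Bounding the number of deferred edges by $nK$ on $\mathcal K^c$, its expectation is at most

$$
nK\big(1/A+22D/A^2+2Ne^{-A}\big)\le nK/8. \qquad ∎
$$

### 5.5 Regret under Oblivious Arrivals

**Proposition 3.** *A $b$-admissible procedure exists for every integer $b\ge2A^{15}$.*

**Proof.** If $b\ge N$, probe everything. Otherwise run a stage for each $K=N,N/2,N/4,\dots$ that exceeds $b$. In stage $K$, call a user *large* if she has more than $K/2$ unresolved entries.

For each $n=M,M/2,M/4,\dots$ satisfying (4), run $L$ passes. Each admits the large users who reach it, up to a limit of $n$, while the other users wait. Users who are still large at the end of the stage are abandoned and counted as failures. After the last stage, each remaining user probes her at most $b$ unresolved entries. There are at most $L^3$ passes and at most $L^3(2+3D)+1\le A^4/2$ steps.

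Suppose at most $n$ users are large on entering a pass. By Proposition 2, the expected number left large is at most $n/4$, so with probability at least $1/2$ at most $n/2$ remain. Unresolved sets never grow. Thus $L$ passes achieve this halving except with probability $2^{-L}$.

If every halving succeeds, the number of users abandoned in a stage is at most the first $n$ that violates (4), which is less than $2A^{15}N/b$. Incorrectly resolved edges cause at most $L^3A^{10}N/b$ further failures in expectation.

Finally, truncate any request for more than $2b$ probes. By a Chernoff bound, a truncation occurs with probability at most $MA^4e^{-b/3}$. The expected number of failures is at most

$$
(2LA^{15}+L^3A^{10})\frac Nb+M\big(L^22^{-L}+MA^4e^{-b/3}\big)\le A^{16}\frac Nb,
$$

since the second term on the left is at most $1\le N/b$. ∎

**Theorem 1.** *There are an absolute constant $c$ and an algorithm such that, for every $P$ of rank at most $r$ and every oblivious arrival sequence,*

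$$
\mathbb E[\mathrm{Regret}(T)]\le\min\left\{L^{cr},\ e^{c\sqrt{L\log2r}}\right\}\sqrt{(M+N)T}.
$$

**Proof.** Propositions 1 and 3 give the bound with leading factor $A^{20}\rho^{8D}$. We use the better of two choices.

With $\rho=1+1/L$, we have $s=L^{O(r)}$ and $\rho^{8D}\le e^8$. Taking $A=100rsL$ gives the first factor.

With $\rho=2r$, we have $\theta^{-r}\le3$ and $s=O(rL)$. Take $A=\max\{100rsL,\ 2^{\sqrt{L\log_22r}}\}$. Then $D\le1+\sqrt{L/\log_22r}$, and the second factor follows because $\log_22r\le L$. ∎

For comparison, a $k$-armed bandit with $k\ge2$ has minimax regret $\Omega(\sqrt{kT})$ when $T\ge k$ (Auer et al., 2002). A single user with $N$ items therefore forces regret $\Omega(\sqrt{NT})$. Giving each of $M$ users an independent two-armed problem for $\lfloor T/M\rfloor$ rounds forces $\Omega(\sqrt{MT})$ at rank two. So for fixed $r\ge2$ and $T\ge\max\{M,N\}$, Theorem 1 is tight up to logarithmic factors.

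## 6. A Lower Bound under Adaptive Arrivals

Measuring an entry takes many visits from the same user. An adaptive adversary can end those visits before an informative measurement is complete. It can also end uninformative measurements, so that the departures reveal nothing.

**Theorem 2.** *Fix an integer $d\ge7$. There are $c_d>0$ and $N_d$ such that the following holds whenever $M=N\ge N_d$ and $T\ge N^7$. For every algorithm, there are a matrix of rank at most $(d+2)^2+3$, with unit-variance Gaussian rewards, and a deterministic adaptive arrival rule under which*

$$
\mathbb E[\mathrm{Regret}(T)]\ge c_d\,N^{\frac58\cdot\frac{d-2}{d-1}}\sqrt T.
$$

We construct a random instance and bound the regret averaged over it. Notation in this section is local, and implied constants depend only on $d$.

### 6.1 The Construction

For an integer $q$, let $Z=\{1,\dots,q\}^d$, $J=q^d$ and $m=\lceil q^{d-2}/d\rceil$. Squared norms on $Z$ take at most $dq^2$ values. Hence there is a set $S\subset Z$ of $m$ points with a common squared norm $\mu$.

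For each $x\in\{1,\dots,2q\}^d$ create a group of $100m$ users, and for each $y\in\{1-q,\dots,q\}^d$ create a group of $100m$ items. Call these users and items *ordinary*. Take $q$ as large as possible subject to $100m(2q)^d<N$, and call the remaining users and items *neutral*. Then $N=\Theta(Jm)=\Theta(q^{2d-2})$ and $m=O(\sqrt N)$. Set

$$
h=\Big\lfloor\frac T{NJm^2}\Big\rfloor,\qquad H=hJm^2,\qquad\varepsilon^2=\frac1{20h\sqrt m},\qquad\gamma=\frac1{324d^2q^4}.
$$

We have $h=\Omega(N^{9/2})$ and $1/\gamma=O(N^{1/3})$, so $\varepsilon\le\gamma/2$ for large $N$.

**Arrivals.** Each pair $(z,w)\in Z\times S$ defines a *block*, consisting of the entries between user group $z+w$ and item group $z-w$. The $Jm$ blocks are disjoint. In each block, choose one entry uniformly and independently, and call it a *trigger*.

Ordinary users are served one after another, in slots of $H$ rounds. An entry is *saturated* once it has been played $h$ times. When a trigger is saturated, its user is *dismissed*, and a neutral user fills the rest of her slot. A neutral user also fills any rounds after the last slot.

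**Rewards.** Choose $z^*\in Z$ and signs $(\sigma_w)_{w\in S}$ uniformly and independently. Let $(i_w,j_w)$ be the trigger in block $(z^*,w)$. Put $u_{i_w}=\sigma_w$ and $v_{j_w}=1$, and let all other coordinates of $u$ and $v$ be zero. Entries involving a neutral user or item equal $1/2$. For user $i$ in group $x$ and item $j$ in group $y$, let

$$
P_{ij}=\tfrac12-\varepsilon-g(x,y)+2\varepsilon u_iv_j,\qquad g(x,y)=\gamma\big(\|x-y\|^2-4\mu\big)^2.
$$

The function $g$ takes values in $\{0\}\cup[\gamma,1/4]$, so $P$ has entries in $[0,1]$. The matrix $(\|x-y\|^2-4\mu)_{x,y}$ has rank at most $d+2$, so $P$ has rank at most $(d+2)^2+3$.

The groups of $i_w$ and $j_{w'}$ differ by $w+w'$, and $\|w+w'\|^2=4\mu$ exactly when $w=w'$. This has three consequences.

1. Playing $(i_w,j_{w'})$ with $w\ne w'$ incurs regret at least $\gamma/2$.
2. Playing any ordinary entry other than the entries $(i_w,j_w)$ incurs regret at least $\varepsilon$.
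3. If $\sigma_w=1$, showing user $i_w$ any item other than $j_w$ incurs regret at least $\varepsilon$.

### 6.2 Proof of Theorem 2

Let $\Lambda=\varepsilon hJm^3/32$. Substituting the parameters gives $\Lambda=\Omega(m^{5/4}\sqrt T)$, which is the claimed order. Suppose, for a contradiction, that the average regret is less than $\Lambda$.

Let $X$ count the plays of ordinary entries. Let $\mathcal E$ be the event that $X\le hJm^3$ and at least $m/4$ of the users $i_w$ are dismissed. This event is determined by the triggers, $z^*$ and the history.

We compare three laws with the same arrival rule. The law $\mathbb P$ is the one described above. Under $\mathbb P_1$, the term $2\varepsilon u_iv_j$ is kept only on the entries $(i_w,j_w)$. Under $\mathbb P_0$, it is removed everywhere.

*The event $\mathcal E$ is unlikely under $\mathbb P_0$.* Fix a block. Condition on the algorithm's randomness, the sequence of rewards of each entry, and all other triggers. Run the algorithm with this block's trigger removed, and list the entries of the block in order of saturation. The actual run agrees with this one until the trigger is saturated. The block has $10^4m^2$ entries, so the trigger is among its first $100m^2$ saturated entries with probability at most $1/100$.

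If $X\le hJm^3$, at most $Jm/100$ blocks contain more than $100m^2$ saturated entries. Thus

$$
\mathbb E_0\big[(\text{number of saturated triggers})\,\mathbf 1\{X\le hJm^3\}\big]\le Jm/50.
$$

Under $\mathbb P_0$, $z^*$ is independent of the triggers and the history. The same expectation restricted to the triggers $(i_w,j_w)$ is therefore at most $m/50$.

User $i_w$ can otherwise be dismissed only if she has a second trigger. Her group meets at most $m$ blocks, so this has probability at most $1/100$. Markov's inequality gives

$$
\mathbb P_0(\mathcal E)\le\frac{m/50+m/100}{m/4}=0.12.
$$

*Passing from $\mathbb P_0$ to $\mathbb P_1$.* Condition on the triggers and $z^*$. Each entry $(i_w,j_w)$ is a trigger, so it is played at most $h$ times. Under both laws, the history is the same function of these $mh$ potential rewards and of independent variables whose law does not change. After averaging over the signs, the $\chi^2$-divergence between the two laws of these rewards is

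$$
\cosh(4\varepsilon^2h)^m-1\le e^{8m\varepsilon^4h^2}-1=e^{1/50}-1.
$$

Total variation is at most half the square root of this quantity, so $\mathbb P_1(\mathcal E)\le0.2$.

*Passing from $\mathbb P_1$ to $\mathbb P$.* The means differ, by $2\varepsilon$, only on the entries in consequence 1. Under $\mathbb P$, these are played at most $2\Lambda/\gamma$ times in expectation. The chain rule for relative entropy gives

$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb P_1)\le\frac{4\varepsilon^2\Lambda}\gamma=O\Big(\frac{Jm^{9/4}}{\gamma\sqrt h}\Big)=O\big(N^{\frac{13}8+\frac13-\frac94}\big)=o(1).
$$

By Pinsker's inequality, $\mathbb P(\mathcal E)\le0.3$ for large $N$.

*Regret outside $\mathcal E$.* For large $N$, at least $3m/8$ signs are positive with probability at least $0.9$. So with probability at least $0.6$, this happens and $\mathcal E$ does not. There are then two cases.

If $X>hJm^3$, consequence 2 gives regret at least $\varepsilon(X-mh)\ge2\Lambda$.

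Otherwise fewer than $m/4$ of the users $i_w$ are dismissed, so at least $m/8$ have $\sigma_w=1$ and are not dismissed. Each stays for $H$ rounds and sees $j_w$ fewer than $h$ times. Consequence 3 gives regret at least $(m/8)\,\varepsilon(H-h)\ge2\Lambda$.

The average regret is therefore at least $1.2\Lambda$, a contradiction. Hence some fixed choice of triggers, $z^*$ and signs forces expected regret at least $\Lambda$. ∎

## 7. Conclusion

At any fixed rank, users can share the cost of exploration in whatever order they arrive, provided that the order does not depend on what they are shown. Once it does, minimax regret can be larger by a polynomial factor. The upper bound rests on learning a short description of where predictions may be wrong. The lower bound removes the measurements from which that description would be learned.

Three questions remain open. We do not know the exact exponent under adaptive arrivals, where our lower bound approaches $N^{5/8}\sqrt T$ and treating users separately gives $N\sqrt T$. We do not know whether the leading factor in Theorem 1 can be made polynomial in $r$ and $L$. Nor do we know whether its guarantee can be attained in polynomial time.

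## Appendix A. Proofs of the Basic Facts

### A.1 Proof of Fact 1

The case $P=0$ is trivial. Otherwise, choose a basis of the row space from among the rows of $P$ so as to maximize the volume it spans. Every row is a combination of this basis with coefficients in $[-1,1]$, since a larger coefficient would allow an exchange that increases the volume. Padding with zeros gives $P_{ij}=\langle u_i,v_j\rangle$ with $u_i,v_j\in[-1,1]^r$. Rounding to $\mathcal G$ moves each coordinate by at most $1/(4rT)$, and each inner product by at most $1/(2T)$. ∎

### A.2 Proof of Fact 2

Define the decreasing convex sets

$$
V_a=\{y\in[-2,2]^r:\ |\langle x_{a'},y\rangle-c_{a'}|\le\rho\tau\text{ for all }a'<a\}.
$$

Since $y_a\in V_a$, the set $V'=(1-\theta)y_a+\theta V_{a+1}$ lies in $V_a$. Every $y\in V'$ satisfies

$$
|\langle x_a,y\rangle-c_a|>(1-\theta)\rho^2\tau-\theta\rho\tau=\rho\tau,
$$

so $V'$ is disjoint from $V_{a+1}$. Therefore $\mathrm{vol}(V_a)\ge(1+\theta^r)\,\mathrm{vol}(V_{a+1})$.

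The set $V_1$ has volume $4^r$. Since $\theta/T\le(\rho-1)\tau$, the set $V_k$ contains the cube of half-width $\theta/(rT)$ centered at $y_k$. Thus $(1+\theta^r)^{k-1}\le(2rT/\theta)^r$, and the claim follows from $\log(1+\theta^r)\ge\theta^r/2$. ∎

### A.3 Proof of Fact 3

Write $\ell_i(F)=|B_i(F)\cap O_i|+c_i(F)$ and $f_i(F)=\frac p2|B_i(F)|+c_i(F)$, and let $Z_i=\sum_F\pi_{i-1}(F)e^{-\ell_i(F)}$. For fixed $F$,

$$
\mathbb E\,e^{f_i(F)-\ell_i(F)}=\Big(e^{p/2}\big(1-p(1-e^{-1})\big)\Big)^{|B_i(F)|}\le1.
$$

Since $\pi_i=\pi_{i-1}e^{-\ell_i}/Z_i$ and $O_i$ is independent of $\pi_{i-1}$,

$$
\mathbb E\big[Z_ie^{f_i(F_i)}\big]=\mathbb E\sum_F\pi_{i-1}(F)e^{f_i(F)-\ell_i(F)}\le1.
$$

Jensen's inequality gives $\mathbb Ef_i(F_i)\le\mathbb E[-\log Z_i]$. For any $F$, the normalizers telescope:

$$
-\sum_i\log Z_i=-\log\sum_{F'}\pi_0(F')e^{-\sum_i\ell_i(F')}\le\log\frac1{\pi_0(F)}+\sum_i\ell_i(F).
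$$

Taking expectations completes the proof. ∎

## References

N. Alon, A. Moitra and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. *STOC*, 2012.

P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

F. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 1946.

K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.

D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

P. Jain and S. Pal. Online low rank matrix completion. *ICLR*, 2023. arXiv:2209.03997.

Y. Jedra, W. Réveillard, S. Stojanovic and A. Proutiere. Low-rank bandits via tight two-to-infinity singular subspace recovery. *ICML*, 2024. arXiv:2402.15739.

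T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

D. Kleitman and K. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 1982.

A. Krishnamurthy and A. Singh. On the power of adaptivity in matrix completion and approximation. arXiv:1407.3619, 2014.

C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore and C. Szepesvári. Context-lumpable stochastic bandits. *NeurIPS*, 2023. arXiv:2306.13053.

C. Lu and Z. Zhang. Optimal online regret for context-lumpable bandits. arXiv:2610.18258, 2026.

S. Pasteris et al. Adversarial online collaborative filtering. arXiv:2302.05765, 2023.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 2016.

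I. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. *Combinatorics (Keszthely, 1976)*, 1978.

T. Zhang. Information-theoretic upper and lower bounds for statistical estimation. *IEEE Transactions on Information Theory*, 2006.
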